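# Optimal Conversion from Differential Privacy to Membership Inference Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine exactly how much protection differential privacy gives against membership inference on i.i.d. data. Leemann, Pawelczyk and Kasneci proved that $f$-differential privacy ($f$-DP) implies $f$-membership inference privacy ($f$-MIP). We replace the second $f$ by an explicit curve $f^\sharp$, which is optimal for every $f$, every sample size and every false positive rate. For $(\varepsilon,\delta)$-DP, the largest attack advantage is $\delta+(1-\delta)\tanh(\varepsilon/4)$, whereas the standard bound has $\tanh(\varepsilon/2)$. For Gaussian DP, the curve improves at every interior point. These results follow from a complete description of the laws that an attack's error rates can have across training runs. The same description yields an asymptotically exact tail bound for a single trained model. Finally, we show that Gaussian noise is not the worst case. As the batch grows, noisy gradient descent calibrated to $\mu$-Gaussian DP has the Gaussian membership curve with parameter $\mu/2$. This holds uniformly over data distributions, dimensions and numbers of adaptive steps, and the factor $1/2$ is optimal.

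## 1 Introduction

Models trained on personal data can reveal who contributed to them. Differential privacy (DP) [1] limits this risk, and its parameters are often explained through the membership inference (MI) attacks that they rule out.

The two notions involve different games. A DP attacker knows all records but one and chooses between two known candidates for the last. In the standard MI game [2], the training set is an unseen random sample, and the attacker holds a single target. Leemann et al. [3] introduced $f$-MIP to describe the second game. Their Theorem 4.2 shows that $f$-DP implies $f$-MIP, and their experiments use this implication to set the noise at the strictest privacy levels.

We ask how far the implication can be improved. Distinguishing two candidates amounts to asking two membership questions, one for each candidate, so some slack is to be expected. One might guess that a Gaussian parameter $\mu$ becomes $\mu/2$ or $\mu/\sqrt2$. Both guesses are false for general algorithms, and each is asymptotically right for a natural class. Our contributions are as follows.

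1. **All possible attack outcomes.** For every sample size, we characterize the joint laws of the false positive rate and the number of detected members that $f$-DP permits (Theorem 4.1).
2. **The optimal conversion.** We derive the best MIP curve implied by $f$-DP and construct matching algorithms (Theorem 4.2).
3. **Guarantees for a single model.** We find the largest probability, for large samples, that one trained model admits a given advantage. This is also a sharp generalization bound (Theorem 4.3).
4. **The exact factor for noisy gradient descent.** Clipped gradients give $\mu/2$, and general Gaussian sum queries give $\mu/\sqrt2$, under arbitrary adaptivity (Theorem 5.1).

## 2 Related Work

**Membership bounds from DP.** Yeom et al. [2] bounded the advantage against $\varepsilon$-DP algorithms by $e^\varepsilon-1$. Humphries et al. [4] obtained $\delta+(1-\delta)\tanh(\varepsilon/2)$ for $(\varepsilon,\delta)$-DP. Bounds through the whole curve $f$ appear in [3, 5, 6]. They are attained by attackers who choose the neighboring datasets [7], and recent guidance on choosing $\mu$ uses such attackers [8]. So does the analysis of adaptive Gaussian mechanisms in [9]. Izzo et al. [10] give a tight conversion for a different game, in which the training set comes from a fixed pool.

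To our knowledge, $f$ itself was the best general bound for the i.i.d. game. For pure DP, the constant $\tanh(\varepsilon/4)$ also follows from the known comparison between total variation and Hilbert's projective metric [11]. That argument needs bounded likelihood ratios and does not cover Gaussian DP. Optimal conversions between variants of DP were recently found in [12, 13].

**Single runs and generalization.** The high-probability generalization bounds of Jung et al. [14] and Steinke et al. [15] apply to gaps above $e^\varepsilon-1$ and $\tanh(\varepsilon/2)$, respectively. Our comparison with a binomial law follows [15]. Mahloujifar et al. [16] audit $f$-DP by relating the probabilities of $k$ and $k+1$ correct guesses on canaries. The necessary condition in Theorem 4.1 adapts their idea to i.i.d. data. We show that it is also sufficient and solve the resulting extremal problems.

## 3 Preliminaries

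### 3.1 Trade-off Functions and Differential Privacy

The trade-off function $\mathrm{Test}(Q;P)(\alpha)$ is the least type II error of a level-$\alpha$ test of $Q$ against $P$. An algorithm $A$ is **$f$-DP** if $\mathrm{Test}(A(S);A(S'))\ge f$ whenever $S'$ arises from $S$ by *replacing* one record. This is the adjacency used in [3, 17].

We use two facts from Dong et al. [17]. First, $f$ may be taken symmetric, meaning $f=f^{-1}$, and we assume this throughout. Second, for symmetric $f$, being $f$-DP is equivalent to being $(\log\gamma,\delta_f(\gamma))$-DP for all $\gamma\ge1$, where

$$\delta_f(\gamma)=\max_{0\le s\le1}\{1-f(s)-\gamma s\}=1-f(0)+\int_0^1(-f'(s)-\gamma)_+\,ds. \tag{1}$$

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. The curve $g_\mu(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\mu)$ defines $\mu$-Gaussian DP ($\mu$-GDP).

### 3.2 Membership Inference Attacks

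Let $S=(x_1,\dots,x_n)\sim\mathcal D^n$ and $y=A(S)$. An attack is a map $\phi(y,x)\in\{0,1\}$, and it *flags* $x$ when the value is 1. Randomized attacks are covered by attaching to each record a random seed that $A$ ignores. Put

$$p=\Pr_{x\sim\mathcal D}[\phi(y,x)=1],\qquad K=\sum_{i=1}^n\phi(y,x_i).$$

Both quantities vary between runs. We call the law of $(p,K)$ the **profile** of the attack. The false positive and false negative rates are $\alpha=\mathbb Ep$ and $\beta=1-\mathbb EK/n$. The **advantage** is $1-\alpha-\beta$.

**Definition 3.1 ($f$-MIP [3]).** An algorithm is $f$-MIP for $\mathcal D$ if every attack has $\beta\ge f(\alpha)$. The case $f=g_\mu$ is called $\mu$-GMIP.

Since $\phi$ depends on the target, this includes the target-specific false positive rates allowed in [3].

### 3.3 Noisy Gradient Descent

At step $t=1,\dots,T$, the algorithm chooses a map $\theta_t$ from records to $\mathbb R^d$ with $\|\theta_t\|\le C$. The choice may depend on earlier updates and on independent randomness. It releases

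$$\frac1n\sum_{i=1}^n\theta_t(x_i)+\mathcal N(0,\tau^2I).$$

Clipped gradients [18] are the main example. The transcript is $\mu$-GDP with $\mu=2C\sqrt T/(n\tau)$ [17]. The model also covers $T$ passes over a fixed partition into batches of size $n$, because the other batches are independent of the target's batch.

## 4 From $f$-DP to the Best Possible MIP Guarantee

### 4.1 Which Profiles Are Possible

Let $w$ be a law on $[0,1]\times\{0,\dots,n\}$. Draw $(p,K)\sim w$, and then independent bits $u\sim\mathrm{Bern}(K/n)$ and $v\sim\mathrm{Bern}(p)$. They represent the decisions on one member and one non-member. Define

$$P_w=\mathrm{Law}(p,K-u,u,v),\qquad Q_w=\mathrm{Law}(p,K-u,v,u).$$

**Definition 4.1 (Admissible profile).** The law $w$ is $f$-admissible if $\mathrm{Test}(Q_w;P_w)\ge f$.

**Theorem 4.1 (Characterization of profiles).** *Fix $n\ge1$.*

1. *Every attack on an $f$-DP algorithm has an $f$-admissible profile, for every $\mathcal D$.*
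2. *For every $f$-admissible $w$, there are permutation-invariant $f$-DP algorithms on the domains $\{1,\dots,N\}$, and attacks on them, whose profiles under the uniform distribution converge weakly to $w$ as $N\to\infty$.*

The proof is in Appendix A. Swapping one member with one non-member therefore captures every restriction that DP places on a profile.

### 4.2 The Optimal Conversion

The answer depends on $f$ through the partial Bhattacharyya coefficient

$$H(s)=\int_0^s\sqrt{-f'(r)}\,dr .$$

**Definition 4.2 (Converted curve).** Let $f^\sharp(\alpha)$ be the least $\beta$ for which some $s\in[0,\min(\alpha,\beta)]$ satisfies

$$\alpha+\beta\ge s+f(s)\qquad\text{and}\qquad(\alpha-s)(\beta-s)\ge H(s)^2. \tag{2}$$

**Theorem 4.2 ($f$-DP implies $f^\sharp$-MIP, and nothing stronger).** *The curve $f^\sharp$ is a trade-off function, and every $f$-DP algorithm is $f^\sharp$-MIP for every $\mathcal D$. For every $n$ and $\alpha$, there are attacks on $f$-DP algorithms whose errors are arbitrarily close to $(\alpha,f^\sharp(\alpha))$. The supremum of the advantage is $1-s_0-f(s_0)$, where $s_0$ is the unique solution of*

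$$f(s_0)=s_0+2H(s_0).$$

We prove this theorem and the next two corollaries in Appendix B.

**Corollary 4.1 (Approximate DP).** *For $(\varepsilon,\delta)$-DP with $\delta<1$,*

$$f^\sharp(\alpha)=\frac{(1-\delta)(1-\delta-\alpha)_+}{1-\delta+(e^\varepsilon-1)\alpha},$$

*and the supremum of the advantage is $\delta+(1-\delta)\tanh(\varepsilon/4)$.*

**Corollary 4.2 (Gaussian DP).** *Let $\mu>0$.*

1. *We have $g_\mu^\sharp(\alpha)>g_\mu(\alpha)$ for all $0<\alpha<1$.*
2. *The supremum of the advantage is $\Phi(\mu/2-t)-\Phi(-\mu/2-t)$, where $t$ solves*
$$\Phi(t-\mu/2)-\Phi(-t-\mu/2)=2e^{-\mu^2/8}\,\Phi(-t).$$
*As $\mu\to0$, this supremum is asymptotic to $\varphi(\Phi^{-1}(3/4))\,\mu\approx0.318\mu$. The curve $g_\mu$ gives $\varphi(0)\mu\approx0.399\mu$.*
3. *There is no $\mu'<\mu$ such that $\mu$-GDP implies $\mu'$-GMIP.*

Thus the result of [3] is optimal within the Gaussian family, although no $\mu$-GDP algorithm reaches any interior point of $g_\mu$.

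### 4.3 Guarantees for a Single Trained Model

MIP averages over training runs. The owner of one model cares about its realized advantage $K/n-p$.

**Theorem 4.3 (Sharp tail bound).** *Let $A$ be $(\varepsilon,\delta)$-DP, and let $\tanh(\varepsilon/4)<\eta<1$. For every $\mathcal D$ and every attack,*

$$\Pr[K/n-p\ge\eta]\le e^{-2n(\eta-\tanh(\varepsilon/4))^2}+\frac{4\delta}{(1+\eta)^2-e^\varepsilon(1-\eta)^2}. \tag{3}$$

*For $f$-DP algorithms and any $\eta\in(0,1)$, the upper limit of this probability as $n\to\infty$ is therefore at most*

$$\pi_f(\eta)=\min\Big\{1,\ \inf_{1\le\gamma<(\frac{1+\eta}{1-\eta})^2}\frac{4\delta_f(\gamma)}{(1+\eta)^2-\gamma(1-\eta)^2}\Big\}.$$

*Conversely, there are $f$-DP algorithms and attacks with $\liminf_n\Pr[K/n-p\ge\eta']\ge\pi_f(\eta)$ for all $\eta'<\eta$.*

The proof is in Appendix C.

**Remark 4.1 (Generalization).** If $\phi(y,x)$ indicates that the model $y$ classifies $x$ correctly, then $K/n-p$ is training accuracy minus test accuracy. Theorem 4.3 lowers the thresholds of [14, 15] to the optimal value $\tanh(\varepsilon/4)$ and gives the optimal coefficient of $\delta$.

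## 5 The Exact Guarantee of Noisy Gradient Descent

Theorem 4.2 uses only the DP curve. Knowing that the noise is Gaussian gives more.

**Theorem 5.1 (Half the DP parameter).** *Fix $R>0$. There is a sequence $e_n\to0$, depending only on $R$, with the following property. For every $d$, $T$ and $\mathcal D$, and every algorithm from Section 3.3 with $C\sqrt T/(n\tau)=R$, every attack on the full transcript satisfies*

$$\beta\ge g_R(\alpha)-e_n .$$

*Conversely, for all such $n,T,C,\tau$, there are distributions and linear losses for which attacks come arbitrarily close to every point of $g_R$.*

Here $R=\mu/2$. The bound would be immediate if the target were simply added to or removed from the batch. In the MI game, its place is taken by an unknown record, and an adaptive algorithm can point that record's gradient away from the target's. Appendix D shows that this cannot benefit a constant fraction of targets. The proof approximately simulates the transcript from one independent Gaussian observation per record. Unlike the one-step analysis in [3], it uses no normal approximation of the gradients.

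**Corollary 5.1 (General sum queries).** *Suppose that each $\theta_t$ has a range of diameter at most $L$, so that the transcript is $\mu$-GDP with $\mu=L\sqrt T/(n\tau)$. Then the bound of Theorem 5.1 holds with $R=\mu/\sqrt2$, and this value is optimal.*

**Remark 5.1 (The error term is needed).** Take $T=d=1$. Let the gradient be $C$ with probability $\rho=\Phi(-z)/n$, and $-C$ otherwise. Flag the target if its gradient is $C$ and the update exceeds $-C+z\tau$. Then $\rho\Phi(-z)\le\alpha\le2\rho\Phi(-z)$ and $1-\beta\ge\rho\Phi(\mu-z)$. As $z\to\infty$ with $n$ fixed, $\log\frac{1-\beta}{\alpha}\ge(\mu-o(1))z$. The curve $g_{\mu/2}$ permits only $(\mu/\sqrt2+o(1))z$.

## 6 Numerical Comparison

Table 1 evaluates the formulas above. The last three rows are optimal for their classes.

| Bound on the advantage under $\mu$-GDP | $\mu\to0$ | $\mu=0.5$ | $\mu=1$ | $\mu=2$ |
|---|---|---|---|---|
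| From Theorem 4.2 of [3] | $0.399\mu$ | 0.197 | 0.383 | 0.683 |
| All algorithms, every $n$ | $0.318\mu$ | 0.158 | 0.312 | 0.588 |
| Gaussian sum queries, $n\to\infty$ | $0.282\mu$ | 0.140 | 0.276 | 0.520 |
| Clipped gradients, $n\to\infty$ | $0.199\mu$ | 0.099 | 0.197 | 0.383 |

*Table 1: Worst-case MI advantage over all data distributions.*

The Gaussian mechanism is extremal for the DP attacker, but other $\mu$-GDP algorithms leak strictly more in the MI game.

## 7 Conclusion and Future Work

We found the strongest MIP guarantee that follows from $f$-DP, the corresponding tail bound for a single model, and the limiting worst case of noisy gradient descent. The gains concern replacement adjacency. Under add/remove adjacency, the example in Step 6 of Appendix D already reaches its GDP curve.

Two questions remain for gradient descent. Our proof gives a very slowly decaying $e_n$, so a practical finite-sample bound needs a different argument. It also does not account for amplification by random subsampling.

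## A Proof of Theorem 4.1

**Step 1: Necessity.** Draw $x_0,x_1,\dots,x_n$ i.i.d. and a uniform index $i\in\{1,\dots,n\}$. Let $S'$ be $S$ with $x_i$ replaced by $x_0$. Post-process an output $y$ into

$$\Big(p(y),\ \sum_{j\notin\{0,i\}}\phi(y,x_j),\ \phi(y,x_i),\ \phi(y,x_0)\Big).$$

For $y=A(S)$, this tuple has law $P_w$. For $y=A(S')$, it has law $Q_w$, because $x_0$ and $x_i$ are exchangeable. Given $i$ and the records, the errors of any test between the two lie on or above $f$. Since $f$ is convex, so do their averages.

**Step 2: The algorithm.** Given an admissible $w$, draw $(p,K)\sim w$ and a uniformly random string of $n$ bits with $K$ ones. If $S$ has $m$ distinct records, give them the first $m$ bits, in increasing order of the records. Give every other domain point an independent $\mathrm{Bern}(p)$ bit, and publish all $N$ bits. This is a correlated version of randomized response on an indicator vector [19]. The attack returns the target's bit.

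As $N\to\infty$, the records are distinct with probability tending to one. The fraction of published ones differs from $p$ by a quantity tending to zero in probability. Hence the profile converges to $w$.

**Step 3: Privacy on all datasets.** Let neighbors $S,S'$ have supports $U,U'$. If $U=U'$, the output laws agree. Otherwise $|U\cap U'|\le n-1$, and each of $U\setminus U'$ and $U'\setminus U$ has at most one point.

Given a tuple $(p,k,u,v)$, draw a uniform string of $n-1$ bits with $k$ ones and use it to label $U\cap U'$. Label $U\setminus U'$ with $u$ and $U'\setminus U$ with $v$. Label all other points independently by $\mathrm{Bern}(p)$. This post-processing maps $P_w$ to the law of $A(S)$ and $Q_w$ to the law of $A(S')$. Admissibility therefore gives $f$-DP. ∎

**An equivalent form.** The restrictions of $P_w$ to $(u,v)=(1,0)$ and $(0,1)$ are, for $0\le k<n$,

$$a_w(dp,k)=\tfrac{k+1}{n}(1-p)\,w(dp,k+1),\qquad b_w(dp,k)=\tfrac{n-k}{n}\,p\,w(dp,k).$$

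Under $Q_w$ these two measures are interchanged, and the laws agree where $u=v$. By Section 3.1, admissibility is equivalent to

$$\|(a_w-\gamma b_w)_+\|+\|(b_w-\gamma a_w)_+\|\le\delta_f(\gamma)\quad\text{for all }\gamma\ge1, \tag{4}$$

where $\|\cdot\|$ denotes total mass. In particular, the admissible laws form a convex set.

Suppose that $(p,q)$ is random with $q\ge p$, and that $K\sim\mathrm{Bin}(n,q)$ given $(p,q)$. Then $a_w$ and $b_w$ are mixtures of the same $\mathrm{Bin}(n-1,q)$ laws, with weights $q(1-p)$ and $p(1-q)$. So $w$ is admissible whenever

$$\mathbb E\big(q(1-p)-\gamma p(1-q)\big)_+\le\delta_f(\gamma)\quad\text{for all }\gamma\ge1. \tag{5}$$

## B Proof of Theorem 4.2 and Corollaries 4.1 and 4.2

Write $\Delta(s)=1-s-f(s)$, which is concave, and $\eta=1-\alpha-\beta$. Cauchy–Schwarz gives $H(s)^2\le s(1-f(s))$, so $H$ is finite and continuous. The set defined by (2) is closed, and $(s,\beta)=(0,1-\alpha)$ is feasible. Thus $f^\sharp$ is well defined, lower semicontinuous and at most $1-\alpha$.

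**Step 1: Choosing $s$.** Take an admissible profile with errors $(\alpha,\beta)$. Put

$$q=\mathbb E[K/n\mid p],\qquad a=q(1-p),\qquad b=p(1-q).$$

Summing out $k$ in (4) gives $\mathbb E(a-\gamma b)_+\le\delta_f(\gamma)$ for $\gamma\ge1$. The test that rejects on $(u,v)=(1,0)$ gives $\mathbb Ea\le1-f(\mathbb Eb)$. Hence $\eta=\mathbb E(a-b)\le\Delta(\mathbb Eb)$.

Let $s$ be the least point with $\Delta(s)\ge\eta$. Then $s\le\mathbb Eb\le\min(\alpha,\beta)$, and the first inequality of (2) holds. If $s=0$, so does the second. Assume from now on that $s>0$.

**Step 2: The cost of an advantage.** We claim that

$$\mathbb E\big[b+\sqrt{ab}\,\big]\ge s+H(s). \tag{6}$$

Take $s'\in(0,s)$ at which $f$ is differentiable. Since $\Delta$ is concave and $\Delta(s')<\Delta(s)$, the number $\kappa=\sqrt{-f'(s')}-1$ is positive. Consider

$$\psi(r)=\big(r-1-\kappa(1+\sqrt r)\big)_+=(1+\sqrt r)(\sqrt r-1-\kappa)_+ .$$

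This function is convex, vanishes exactly on $[0,-f'(s')]$, and has slope tending to 1. Therefore $\psi(r)=\int(r-\gamma)_+\,\nu(d\gamma)$ for a probability measure $\nu$ on $[1,\infty)$. Multiply by $b$ at $r=a/b$, extend by continuity to $b=0$, and apply (1):

$$\begin{aligned}\eta-\kappa\,\mathbb E[b+\sqrt{ab}\,]&\le\int\mathbb E(a-\gamma b)_+\,\nu(d\gamma)\\&\le1-f(0)+\int_0^1\psi(-f'(r))\,dr\\&=\Delta(s')-\kappa\big(s'+H(s')\big).\end{aligned}$$

Use $\eta\ge\Delta(s')$, divide by $\kappa$ and let $s'\uparrow s$. This proves (6).

**Step 3: The second inequality.** Put $c=\mathbb Eb-s\ge0$. Since $pq\cdot(1-p)(1-q)=ab$, Cauchy–Schwarz and (6) give

$$(\alpha-s)(\beta-s)=\big(c+\mathbb E[pq]\big)\big(c+\mathbb E[(1-p)(1-q)]\big)\ge\big(c+\mathbb E\sqrt{ab}\big)^2\ge H(s)^2 .$$

Thus $\beta\ge f^\sharp(\alpha)$. By Theorem 4.1, this holds for every attack on an $f$-DP algorithm.

**Step 4: A matching profile.** Let $\beta=f^\sharp(\alpha)$. Lowering $s$ preserves the second inequality of (2), so we may again take the least $s$ with $\Delta(s)\ge\eta$. We construct a law of $(p,q)$ that satisfies (5).

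If $s=0$, put masses $\eta,\alpha,\beta$ on $(0,1),(1,1),(0,0)$. Then (5) holds because $\eta\le1-f(0)$.

If $s>0$, then $\alpha+\beta=s+f(s)$, and $\rho(r)=\sqrt{-f'(r)}$ exceeds 1 almost everywhere on $(0,s)$. In particular $H(s)>0$, so we can set $\chi=\sqrt{(\alpha-s)/(\beta-s)}$. For $r\in(0,s)$, put mass $(1+\chi\rho)(1+\rho/\chi)\,dr$ on

$$p=\frac{\chi}{\chi+\rho},\qquad q=\frac{\chi\rho}{1+\chi\rho}.$$

Multiplying this density by $q(1-p)$, $p(1-q)$, $pq$ and $(1-p)(1-q)$ gives $\rho^2$, $1$, $\chi\rho$ and $\rho/\chi$, respectively. Add the atoms

$$1-f(0)\text{ at }(0,1),\qquad \alpha-s-\chi H(s)\text{ at }(1,1),\qquad \beta-s-H(s)/\chi\text{ at }(0,0).$$

They are nonnegative by (2). The total mass is $1-f(s)-s+\alpha+\beta=1$. Moreover $q\ge p$, $\mathbb Ep=\alpha$ and $\mathbb E(1-q)=\beta$. The left side of (5) equals

$$1-f(0)+\int_0^s(-f'(r)-\gamma)_+\,dr\le\delta_f(\gamma).$$

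Theorem 4.1 now supplies the algorithms.

**Step 5: Remaining assertions.** We have shown that $f^\sharp$ is the lower boundary of a convex set. It is therefore convex, and it is non-increasing because it is nonnegative and $f^\sharp(1)=0$. Lower semicontinuity then gives continuity, so it is a trade-off function.

The function $f(s)-s-2H(s)$ is strictly decreasing. Its zero $s_0$ is at most the fixed point of $f$, so $\Delta$ is non-decreasing on $[0,s_0]$ by symmetry. If $s>0$ in Step 1, then

$$f(s)-s=(\alpha-s)+(\beta-s)\ge2H(s).$$

In all cases $s\le s_0$, and hence $\eta\le\Delta(s_0)$. The pair $\alpha=\beta=s_0+H(s_0)$ satisfies (2) and attains this value. ∎

**Proof of Corollary 4.1.** Up to its fixed point, $f(s)=1-\delta-e^\varepsilon s$ and $H(s)=e^{\varepsilon/2}s$. Values of $s$ beyond the fixed point never help in (2). If $\alpha+\beta\ge1-\delta$, then $s=0$ is feasible, and for $\varepsilon=0$ these are the only feasible pairs. Otherwise the best choice is

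$$s=\frac{1-\delta-\alpha-\beta}{e^\varepsilon-1}.$$

The second inequality of (2) becomes $\alpha\beta\ge(1-\delta)s$. This implies $s\le\min(\alpha,\beta)$, and hence $2s\le\alpha+\beta$, which places $s$ below the fixed point. Solving for $\beta$ gives the curve. The advantage follows from $s_0=(1-\delta)/(1+e^{\varepsilon/2})^2$. ∎

**Proof of Corollary 4.2.** For part 1, let $\beta=g_\mu(\alpha)$. The function $s+g_\mu(s)$ decreases strictly to $\alpha+\beta$ on $[0,\min(\alpha,\beta)]$. So (2) forces $s=\min(\alpha,\beta)$ and $H(s)=0$, which is false. Smaller values of $\beta$ are then infeasible too.

For part 2, substitute $s=\Phi(-t-\mu/2)$. Then

$$g_\mu(s)=\Phi(t-\mu/2),\qquad -g_\mu'(s)=e^{\mu t},\qquad H(s)=e^{-\mu^2/8}\Phi(-t).$$

As $\mu\to0$, the equation for $t$ becomes $\Phi(t)=3/4$.

For part 3, take $s$ small. The pair $(2s,g_\mu(s))$ satisfies (2), because $s(g_\mu(s)-s)\ge s(1-g_\mu(s))\ge H(s)^2$. Hence $g_\mu^\sharp(2s)\le g_\mu(s)$. On the other hand, $\Phi^{-1}(1-s)-\Phi^{-1}(1-2s)\to0$ as $s\to0$, so eventually $g_{\mu'}(2s)>g_\mu(s)$. ∎

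## C Proof of Theorem 4.3

Put $\gamma=e^\varepsilon$ and $\kappa=\frac14\big((1+\eta)^2-\gamma(1-\eta)^2\big)$. This number is positive exactly when $\eta>\tanh(\varepsilon/4)$. If $q-p\ge\eta$, then $p(1-q)\le(1-\eta)^2/4$, so

$$q(1-p)-\gamma p(1-q)=(q-p)-(\gamma-1)p(1-q)\ge\kappa. \tag{7}$$

**Step 1: A binomial comparison.** Fix $0<p\le1-\eta$, and let $k_0=\lceil n(p+\eta)\rceil$. Let $\pi_k$ be the probabilities of $\mathrm{Bin}(n,\tilde p)$, where $\tilde p=\gamma p/(1-p+\gamma p)$. The left side of (7) vanishes at $q=\tilde p$, so $\tilde p-p\le\tanh(\varepsilon/4)$. By Hoeffding's inequality, $t(p)=\sum_{k\ge k_0}\pi_k$ is at most the first term of (3).

**Step 2: Solving the binomial Stein equation [20].** Put $D_k=\frac kn(1-p)$ and $U_k=\gamma p\frac{n-k}{n}$, so that $\pi_kU_k=\pi_{k+1}D_{k+1}$. For $0\le k<n$, define

$$h(p,k)=\frac1{\pi_kU_k}\sum_{j>k}\pi_j\big(\mathbf 1[j\ge k_0]-t(p)\big)\ge0 .$$

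Then, for $0\le k\le n$ and with zero-coefficient terms omitted,

$$D_kh(p,k-1)-U_kh(p,k)=\mathbf 1[k\ge k_0]-t(p). \tag{8}$$

Telescoping gives

$$\pi_kU_k=\sum_{j>k}\pi_j(D_j-U_j)=\sum_{j\le k}\pi_j(U_j-D_j).$$

For $k\ge k_0-1$, the first expression and (7) give $h\le1/\kappa$. For $k\le k_0-1$, the second gives $h=t(p)/\mathbb E_\pi[U_j-D_j\mid j\le k]$. This increases with $k$, because $U_j-D_j$ decreases with $j$. Hence $0\le h\le1/\kappa$ for all $k$.

For $p=0$, take $t=0$ and $h(0,k)=\mathbf 1[k+1\ge k_0]/D_{k+1}$. For $p>1-\eta$, take $t=h=0$. Equation (8) and the bound on $h$ hold in both cases.

**Step 3: Averaging.** Integrate (8) against the profile and apply (4):

$$\Pr[K/n-p\ge\eta]-\mathbb E\,t(p)=\int h\,d(a_w-\gamma b_w)\le\delta/\kappa .$$

This proves (3), and optimizing over $\gamma$ gives the limiting bound.

**Step 4: Tightness.** Put mass $\pi_f(\eta)$ on $(p,q)=(\frac{1-\eta}2,\frac{1+\eta}2)$ and the rest on $(0,0)$. Condition (5) holds by the definition of $\pi_f$. On the first atom, $K/n-p\to\eta$ in probability. Apply Theorem 4.1 with $N$ growing sufficiently fast. ∎

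## D Proof of Theorem 5.1 and Corollary 5.1

We first rewrite the transcript as noisy linear measurements of membership bits. We then select a block of bits on which few directions are measured with precision much above $R^2$. Replacing those directions by independent noise costs little relative entropy. What remains is no more informative than one Gaussian observation per bit.

Fix $\lambda>R^2$, $\omega>0$, and $\zeta\in(0,1)$ with $1/\zeta$ an integer.

**Step 1: Linear measurements.** Draw $x_1,\dots,x_n,x_1',\dots,x_n'$ i.i.d. from $\mathcal D$, and fair bits $\sigma_1,\dots,\sigma_n$ with sum $M$. Train on the $x_i$ with $\sigma_i=1$, together with $x'_1,\dots,x'_{n-M}$. For each $\sigma$, this is an i.i.d. sample of size $n$. So the decision $\phi_i$ on the target $x_i$ has errors $(\alpha,\beta)$ as a guess of $\sigma_i$.

Condition on the records, on $M$ and on the algorithm's independent randomness. Subtract the contributions of the $x'_j$ from each update and divide by $\tau$. Each coordinate becomes a measurement $\langle m,\sigma\rangle+z$, where $z$ is fresh standard normal noise and $m$ is determined by earlier measurements. The random matrix $J=\sum mm^\top$ has diagonal entries at most $R^2$.

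**Step 2: Choosing a block.** We use the pigeonhole argument of the spectral regularity lemma [21]. Consider the sizes $k=\lceil\sqrt n\rceil\zeta^{-2j}$ for $0\le j<1/\zeta$. They are all at most $n$ once $n$ is large. The intervals

$$\big(\zeta nR^2/k,\ nR^2/(\zeta k)\big]$$

are disjoint, and $\operatorname{tr}J\le nR^2$. So for one deterministic choice of $k$, the eigenvalues in its interval have expected sum at most $\zeta nR^2$. Split $J=J^{\rm lo}+J^{\rm mid}+J^{\rm hi}$ into the spectral parts below, inside and above that interval.

Let $B$ be an independent uniform $k$-subset of $\{1,\dots,n\}$. A subscript $B$ denotes restriction to it. Write

$$J_B=\operatorname{diag}(J_B^{\rm lo})+F+J_B^{\rm hi}.$$

The first term is at most $R^2I$, and the last has rank $\ell\le\zeta k$. The matrix $F$ is the sum of two parts:

- $J_B^{\rm mid}\succeq0$, whose expected trace is at most $\zeta kR^2$;
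- the off-diagonal part of $J_B^{\rm lo}$, whose expected squared Frobenius norm is at most $(k/n)^2\,\mathbb E\|J^{\rm lo}\|_F^2\le\zeta kR^4$.

Hence the nuclear norm satisfies $\mathbb E\|F\|_*\le2\sqrt\zeta\,kR^2$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $J_B$. Since $\log_+x\le\sqrt x$, the largest $\ell$ contribute at most $\sqrt{\ell k}$ to $\sum_j\log_+(\lambda_j/R^2)$. By Weyl's inequality, the others contribute at most $\|F\|_*/R^2$. Therefore

$$\mathbb E\sum_j\log_+(\lambda_j/R^2)\le3\sqrt\zeta\,k. \tag{9}$$

Condition also on $B$ and the bits outside it, and subtract their contributions. The measurement vectors now lie in $\mathbb R^B$.

**Step 3: Few directions reach precision $\lambda$.** A measurement with vector $m$ can be split into pieces $cm$ and $\sqrt{1-c^2}\,m$ with independent unit noises. Combining their answers with weights $c$ and $\sqrt{1-c^2}$ recovers the original measurement. Splitting does not change $J_B$.

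Maintain a matrix $\tilde J\preceq\lambda I$, initially zero, and let $V$ be its $\lambda$-eigenspace. For the next vector $m$, let $\tilde m$ be its projection onto $V^\perp$. If $\tilde J+\tilde m\tilde m^\top\preceq\lambda I$, make this update. Otherwise split off the largest piece that fits and update with it. This enlarges $V$, and we continue with the remaining piece. Since $V$ only grows, there are at most $k$ splits. From now on, $m$ ranges over the pieces.

Let $v_1,\dots,v_r$ be the orthonormal directions added to $V$, in order. Take any $u\in v_j+\operatorname{span}(v_{j+1},\dots,v_r)$. It is orthogonal to $v_1,\dots,v_{j-1}$, so $\langle u,m\rangle=\langle u,\tilde m\rangle$ for all pieces up to the one that adds $v_j$. At that time $\tilde J\succeq\lambda v_jv_j^\top$. Hence $u^\top J_Bu\ge\lambda$.

By Gram–Schmidt, the determinant of $(v_i^\top J_Bv_j)_{i,j\le r}$ is the product over $j$ of the minima of these quadratic forms. It is thus at least $\lambda^r$. By interlacing, it is at most $\lambda_1\cdots\lambda_r$. Together with (9), this gives

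$$\mathbb Er\le\frac{3\sqrt\zeta\,k}{\log(\lambda/R^2)}. \tag{10}$$

**Step 4: A reference experiment.** Let $P$ be the joint law of all variables so far. Define $Q$ by two changes. First, draw $M$ from its binomial law independently of $\sigma$. Second, draw a hidden vector $\xi\sim\mathcal N(0,\omega^2I_k)$ and answer each piece by

$$\langle\tilde m,\sigma_B\rangle+\langle m-\tilde m,\xi\rangle+z .$$

The measurement vectors and the decisions $\phi_i$ remain the same functions of the answers and the conditioned variables. The first change costs relative entropy equal to the entropy of $M$, which is at most $\log(n+1)$.

For the second change we use the Gaussian mixture bound of [22]. Put $W=\sum(m-\tilde m)(m-\tilde m)^\top$. It has rank at most $r$ and trace at most $kR^2$. The true answers correspond to $\xi=\sigma_B$. On a fixed transcript, moving $\xi$ to $\sigma_B+h$ multiplies the density by $\exp(\langle h,G\rangle-\frac12h^\top Wh)$ for some vector $G$. Integrate against the law of $\xi$ and pair $h$ with $-h$. The linear terms produce a factor $\cosh(\cdot)\ge1$, so the reference density is at least the true density times

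$$e^{-\|\sigma_B\|^2/(2\omega^2)}\det(I+\omega^2W)^{-1/2}.$$

Since $\log(1+x)\le\sqrt x$, we have $\log\det(I+\omega^2W)\le\omega R\sqrt{rk}$. Consequently

$$\frac{\mathrm{KL}(P\|Q)}k\le\frac{\log(n+1)}{\sqrt n}+\frac1{2\omega^2}+\frac{\omega R}2\sqrt{\frac{\mathbb Er}k}. \tag{11}$$

**Step 5: The reference experiment has independent coordinates.** Work under $Q$ and condition also on $\xi$. The bits $\sigma_B$ are independent and fair. They are observed through adaptive measurements $\tilde y=\langle\tilde m,\sigma_B\rangle+z$ with $\sum\tilde m\tilde m^\top\preceq\lambda I$. As in fully adaptive GDP composition [23], we spend the unused budget: append measurements that make this sum exactly $\lambda I$.

Put $Y=\sum\tilde y\,\tilde m$. For any parameter $x\in\mathbb R^k$ in place of $\sigma_B$, the likelihood ratio against $x=0$ is

$$\exp\big(\langle x,Y\rangle-\lambda\|x\|^2/2\big).$$

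It has mean one for every $x$, so $Y\sim\mathcal N(0,\lambda I)$ at $x=0$. Tilting gives $Y\sim\mathcal N(\lambda\sigma_B,\lambda I)$ at $x=\sigma_B$. Thus the pairs $(\sigma_i,Y_i)$, $i\in B$, are i.i.d. Given all answers, the bits are independent, and the law of $\sigma_i$ depends only on $Y_i$.

Fix $\gamma\ge0$ and put $X_i=\phi_i\cdot(\sigma_i-\gamma(1-\sigma_i))\in[-\gamma,1]$. Its conditional mean given the answers is at most

$$\big(Q[\sigma_i=1\mid Y_i]-\gamma\,Q[\sigma_i=0\mid Y_i]\big)_+ .$$

These upper bounds are i.i.d. in $[0,1]$ with mean $\delta_*/2$, where $\delta_*=\delta_{g_{\sqrt\lambda}}(\gamma)$. Apply Hoeffding's lemma first to the bits and then to the upper bounds. For $t>0$,

$$\log\mathbb E_Q\exp\Big(t\sum_{i\in B}X_i\Big)\le k\Big(\frac{t\delta_*}2+\frac{t^2(1+\gamma)^2}4\Big).$$

Under $P$, each $X_i$ has mean $(1-\beta-\gamma\alpha)/2$. The Donsker–Varadhan inequality, optimized over $t$, yields

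$$1-\beta-\gamma\alpha\le\delta_{g_{\sqrt\lambda}}(\gamma)+2(1+\gamma)\sqrt{\mathrm{KL}(P\|Q)/k}.$$

The bounds (10) and (11) do not involve $d$, $T$, $\mathcal D$ or the attack. Take any sequence of instances with $n\to\infty$ whose errors converge to $(\alpha,\beta)$. After passing to this limit, let $\zeta\to0$, then $\omega\to\infty$, and then $\lambda\downarrow R^2$. We obtain

$$1-\beta-\gamma\alpha\le\delta_{g_R}(\gamma)\quad\text{for all }\gamma\ge0.$$

By convex duality, $\beta\ge g_R(\alpha)$. Compactness of $[0,1]^2$ and continuity of $g_R$ give the uniform sequence $e_n$.

**Step 6: Tightness.** Let $\mathcal D$ be uniform on $\{1,\dots,d\}$. Let $\theta_t(x)$ be $C$ times the $x$-th standard basis vector, which is the gradient of a linear loss. The attacker thresholds coordinate $x$ of the summed updates. Except with probability at most $n/d$, no other record equals the target. The test is then between two Gaussians whose means are $R$ standard deviations apart. Letting $d\to\infty$ gives every point of $g_R$. ∎

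**Proof of Corollary 5.1.** By Jung's theorem, a Euclidean set of diameter $L$ lies in a ball of radius $L/\sqrt2$. Reveal the algorithm's independent randomness to the attacker. The center of each ball is then determined by the past and can be subtracted from the update. Theorem 5.1 applies with $C=L/\sqrt2$. The example of Step 6 has diameter exactly $\sqrt2\,C$, which proves optimality. ∎
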